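# A Short Proof of the Learning-Error Bound for Byzantine-Resilient Decentralized Parallel Policy Gradient

Claude

*Autonomous unpublished manuscript*

Abstract—**Byzantine-resilient decentralized parallel policy gradient (BRDP-PG) combines local policy gradient steps with coordinate-wise trimmed mean (CTM) aggregation. Its known learning-error bound was derived through the convergence of products of stochastic matrices. We prove the bound, with the same constants and fewer assumptions, by distinguishing two cases. If the topology coefficient in the bound is zero, BRDP-PG is mini-batch stochastic gradient ascent. Otherwise, an integer count shows that one term of the bound dominates every squared gradient norm. Since this also shows that the bound is uninformative in the second case, we add a short, independent proof of a sharper bound for dense networks.**

Index Terms—**Policy gradient, decentralized learning, Byzantine-resilience, trimmed mean.**

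## I. Introduction

In decentralized parallel reinforcement learning (RL), agents explore separate copies of an environment and learn one policy by exchanging parameters with their neighbors. Some agents may be Byzantine, meaning that their messages are arbitrary. The BRDP-PG algorithm of [1] defends against them with CTM. The main result of that work, [1, Theorem 2], bounds the time-averaged squared gradient norm at the mean of the honest parameters.

The proof in [1] writes CTM as multiplication by stochastic matrices that vary with time and coordinate. It derives a consensus bound from the geometric convergence of their products, and then estimates the drift of the honest mean. These steps rely on lemmas from three earlier papers.

We show that none of these steps is needed. With $n$ honest agents, the topology coefficient $P_{\mathcal T}$ in the bound is either zero or larger than $1/n^2$. If it is zero, the honest agents compute exact averages, and the usual stochastic gradient argument applies. If it is positive, the bound follows from the boundedness of the policy gradient. Appendices A–C contain the entire proof, including the regularity of the objective.

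The argument is short because the stated bound is weak when $P_{\mathcal T}>0$. We therefore also prove a sharper bound for dense networks. The proof of the main theorem does not depend on this addition.

Section II credits earlier work. Section III states the setting and the results, Section IV gives two examples that delimit them, and Section V concludes. All proofs are in the appendices.

## II. Related Works

The closest works are [1] and the analyses on which it builds. The matrix representation of trimmed-mean consensus is due to [2], and [3] adapts it to decentralized policy evaluation. The work of [4] bounds the learning error of robust decentralized stochastic gradient methods in terms of their consensus error. Byzantine-tolerant policy gradient is also studied, for different algorithms, with a server in [5] and without one in [6].

The tools in our main proof are standard. Proposition 1 is the likelihood-ratio computation used, for example, in [7]. Lemma 1 is the nonconvex stochastic gradient argument of [8] with an error term, as in [1], [4], [9]. Our contribution is the case distinction that makes these tools sufficient.

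Our additional bound follows the one-step contraction method of [10], which obtains an error of the same form for general mixing rules and is applied to sparse graphs in [11]. Lemma 2 is a neighborhood version of the robustness of CTM established in [12]. It combines a familiar comparison of order statistics with the classical inequality for the mean of a subsample [13].

## III. Byzantine-Resilient Decentralized Parallel Reinforcement Learning

### A. Problem Statement

The agents are the vertices of an undirected graph without loops. Let $\mathcal H$ be the set of honest agents and $n:=|\mathcal H|$. Agent $i$ has neighbors $\mathcal N_i$, of which those in $\mathcal B_i$ are Byzantine. A bar always denotes an average over $\mathcal H$.

All agents face the same Markov decision process, possibly with different initial distributions. Under a policy $\pi_\theta$ with $\theta\in\mathbb R^D$, agent $i$ generates a trajectory $\tau=(s^h,a^h,r^h)_{h=0}^{H-1}$ with density $p_i(\tau|\theta)$. Its return is $R(\tau):=\sum_h\gamma^hr^h$, where $\gamma\in[0,1)$. The objective is

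$$J(\theta):=\frac1n\sum_{i\in\mathcal H}J_i(\theta),\qquad J_i(\theta):=\int R(\tau)\,p_i(\tau|\theta)\,d\tau. \tag{1}$$

We write $J^*:=\sup_\theta J(\theta)$.

### B. The BRDP-PG Algorithm

The honest agents start from a common point $\theta^0$. At iteration $t$, agent $i\in\mathcal H$ samples a trajectory and forms the GPOMDP estimator [14]

$$g_i^t:=\sum_{h=0}^{H-1}\Big(\sum_{k=0}^h\nabla\log\pi_{\theta_i^t}(a^k|s^k)\Big)\big(\gamma^hr^h-b_i^h\big), \tag{2}$$

where the baselines $b_i^h$ are constants. It sends its neighbors the vector

$$\theta_i^{t+\frac12}:=\theta_i^t+\alpha g_i^t. \tag{3}$$

Byzantine messages may differ between recipients and may depend on everything sampled so far.

In each coordinate $d$, agent $i$ discards the $q_i$ largest and the $q_i$ smallest received values. With $m_i:=|\mathcal N_i|-2q_i+1$, it sets

$$\theta_{i,d}^{t+1}:=\frac1{m_i}\Big(\theta_{i,d}^{t+\frac12}+\text{sum of the retained values}\Big). \tag{4}$$

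The topology enters the bounds through

$$\kappa:=\frac{n}{\min_{i\in\mathcal H}m_i}-1,\qquad P_{\mathcal T}:=\kappa^2. \tag{5}$$

### C. Convergence Analysis

The following assumptions apply to all honest agents and all parameters.

**Assumption 1:** $|r^h|\le r_{\max}$ and $|b_i^h|\le b_{\max}$.

**Assumption 2:** For all states and actions, $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

**Assumption 3:** The noise $\xi_i^t:=g_i^t-\nabla J_i(\theta_i^t)$ satisfies $\mathbb E\big[\|\xi_i^t\|^2\,\big|\,\theta_i^t\big]\le\zeta^2$.

**Assumption 4:** Given the history before iteration $t$, the honest trajectories are independent, with densities $p_i(\cdot|\theta_i^t)$.

**Assumption 5:** $|\mathcal B_i|\le q_i\le|\mathcal N_i|/2$.

These correspond to Assumptions 1, 2, 3, 5 and 8 of [1], the last in a weaker form. We do not need the connectivity assumption of [1], and the main theorem does not need its heterogeneity assumption.

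In Assumption 2, $M$ bounds the spectral norm. This is how $M$ is used in [1, (55) and (61)], although it is introduced there as an entrywise bound. An entrywise bound $M$ gives Assumption 2 with $DM$. Section IV-B shows that the theorem is false without this adjustment.

An honest agent has at most $n-1+|\mathcal B_i|$ neighbors, so Assumption 5 gives

$$1\le m_i\le n-q_i. \tag{6}$$

In particular, $\kappa\ge0$. As in [1], define

$$C_g:=\frac{HG(r_{\max}+b_{\max})}{1-\gamma},\quad L_g:=\frac{HM(r_{\max}+b_{\max})}{1-\gamma},\quad L:=\frac{(H^2G^2+HM)r_{\max}}{1-\gamma}.$$

**Proposition 1:** Under Assumptions 1 and 2, the estimator (2) is unbiased, $\|\nabla J_i\|\le C_g$, and $\nabla J_i$ is $L$-Lipschitz.

Appendix C gives the proof. From now on, Assumptions 1–5 hold, $\alpha=1/\sqrt T$, and $T\ge12L^2$. Thus $\alpha L\le1/3$. Denote the learning error and the two leading terms of its bound by

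$$\mathrm{Err}_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\bar\theta^t)\|^2,\qquad S_T:=\frac{2[J^*-J(\theta^0)]}{\sqrt T}+\frac{2\zeta^2L}{n\sqrt T}.$$

**Lemma 1:** Define $e^t$ by

$$\bar\theta^{t+1}=\bar\theta^t+\alpha\big(\nabla J(\bar\theta^t)+\bar\xi^t+e^t\big). \tag{7}$$

Then

$$\mathrm{Err}_T\le S_T+\frac1T\sum_{t=0}^{T-1}\mathbb E\|e^t\|^2. \tag{8}$$

This is proved in Appendix B. We can now state the main theorem of [1].

**Theorem 1:** For every $\mu\in[\frac1{97},1)$ and every $\delta\ge0$, BRDP-PG satisfies

$$\mathrm{Err}_T\le S_T+\frac{32n^2L_g^2C_g^2\mu}{T(1-\mu)}+\frac{96P_{\mathcal T}n^2C_g^2\mu}{1-\mu}+16P_{\mathcal T}(\zeta^2+\delta^2). \tag{9}$$

In fact, two of the terms can be dropped:

$$\mathrm{Err}_T\le S_T+\frac{96P_{\mathcal T}n^2C_g^2\mu}{1-\mu}. \tag{10}$$

*Remark:* Inequality (9) is [1, (27)], where $\delta$ is the heterogeneity constant. There it is asserted for an unspecified $\mu\in(0,1)$ that increases with the network diameter. Theorem 1 allows any such function with values in $[\frac1{97},1)$, and also the single value $\frac1{97}$ for all networks.

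This range includes the rates delivered by the matrix-product argument from which $\mu$ originates. That argument gives a contraction factor $1-\beta^\nu$ over a block of $\nu\ge1$ steps, where $\beta\le1/2$ is a lower bound on certain matrix entries [2, Lemma 4]. The rate per step is then at least $1/2$, and its square is at least $1/4$. Appendix A proves the theorem, and Corollary 1 below treats even smaller $\mu$.

### D. A Sharper Bound for Dense Networks

When $P_{\mathcal T}>0$, the proof of Theorem 1 shows that (9) is no better than $\mathrm{Err}_T\le C_g^2$. One deterministic inequality leads to a more useful estimate.

**Lemma 2:** For every $i\in\mathcal H$ and $z\in\mathbb R^D$,

$$\big\|\theta_i^{t+1}-\bar\theta^{t+\frac12}\big\|^2\le\frac\kappa n\sum_{j\in\mathcal H}\big\|\theta_j^{t+\frac12}-z\big\|^2. \tag{11}$$

**Theorem 2:** Suppose that $\kappa\le1/4$ and that $\frac1n\sum_{i\in\mathcal H}\|\nabla J_i(\theta)-\nabla J(\theta)\|^2\le\delta^2$ for all $\theta$. Then

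$$\mathrm{Err}_T\le S_T+16\kappa(\zeta^2+\delta^2). \tag{12}$$

**Corollary 1:** If $\|g_i^t\|\le C_g$ for all $i\in\mathcal H$ and all $t$, then (9) and (10) hold for every $\mu\in[\frac1{3n},1)$, with no restriction on $\kappa$.

*Remark:* The bound (12) contains neither $\mu$ nor $n^2C_g^2$. On a complete graph with $f$ Byzantine agents and $q_i=f$, we have $\kappa=f/(n-f)$, so it applies when $n\ge5f$. The hypothesis of Corollary 1 is asserted in [1, Proposition 1]. It follows from (2) whenever $|b_i^h|\le\gamma^hb_{\max}$, and Theorem 1 does not require it. See Appendices D and E for the proofs.

## IV. Examples

Both examples have $H=1$, $\gamma=0$, zero baselines, $r_{\max}=b_{\max}=1$, $\theta^0=0$, and no Byzantine agents. The actions are $a=\pm1$, the reward is $a$, and

$$\pi_\theta(a|s)=\tfrac12\big(1+af_s(\theta)\big),\qquad |f_s|\le\tfrac12.$$

An agent that starts in state $s$ has objective $f_s$ and estimator $\nabla f_s/(1+af_s)$.

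### A. The Range of $\mu$

Take a complete graph on $n\ge5$ agents, with $q_i=1$ and $D=n$. Then $\kappa=2/(n-2)$. The connectivity assumption of [1] holds: after one incoming edge is deleted at each agent, some agent has lost at most one outgoing edge, and it reaches all others within two steps.

Let agent $i$ start in state $i$, and let $f_i(\theta)=\frac12\sin([\theta]_i)$. We may take $G=M=\zeta=\delta=1$, so that $C_g=2$.

Only agent $d$ has a nonzero gradient in coordinate $d$. By induction, the other agents trim its value and keep that coordinate at zero, while $|\theta_{d,d}^t|\le\alpha$. Hence

$$\lim_{T\to\infty}\mathrm{Err}_T=\|\nabla J(0)\|^2=\frac1{4n}.$$

The right-hand side of (9) tends to $O\big(\frac\mu{1-\mu}+\frac1{n^2}\big)$. Thus (9) fails for large $n$ if $\mu=o(1/n)$, and the range in Corollary 1 has the best possible order in $n$. The example also shows that $\kappa$ cannot be replaced by $P_{\mathcal T}$ in (12).

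### B. The Norm in Assumption 2

Take two adjacent agents with $q_i=0$, so that $P_{\mathcal T}=0$. There is one state, and

$$f(\theta)=\epsilon\sin\big(\langle u,\theta\rangle/\epsilon\big),\qquad u=\mathbf 1/\sqrt D,\qquad \epsilon=\frac1{40\pi k},$$

where $k$ is a positive integer. We may take $G=2$ and $\zeta=2\epsilon$. The Hessian of $\log\pi_\theta$ is $uu^\top$ times a scalar bounded independently of $D$. For large $D$, its entries therefore have magnitude at most $\epsilon$.

If $M=\epsilon$ were admissible, we would have $L=4+\epsilon$ and $L_g=2\epsilon$, and $T=400$ would be allowed. The first step gives $\bar\theta^1=u/20$, where $\|\nabla J\|=1$. Hence $\mathrm{Err}_T\ge1/400$. For any fixed $\mu$, however, the right-hand side of (9) tends to zero as $k\to\infty$. So $M$ cannot be read as an entrywise bound in (9).

## V. Conclusions

The learning-error bound of BRDP-PG follows from the standard stochastic gradient inequality and a count of neighbors, without any consensus analysis. On dense networks, a one-step estimate for CTM gives a sharper bound. We do not address informative bounds for sparse networks.

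## Appendix A: Proof of Theorem 1

It suffices to prove (10).

*Case $\kappa>0$.* The integer $\min_im_i$ is at most $n-1$, so

$$\kappa n\ge\frac n{n-1}>1. \tag{13}$$

Also, $96\mu/(1-\mu)\ge1$. By Proposition 1,

$$\mathrm{Err}_T\le C_g^2\le\frac{96\kappa^2n^2C_g^2\mu}{1-\mu}.$$

*Case $\kappa=0$.* By (6), every honest agent has $m_i=n$ and $q_i=0$. It therefore has $n-1$ neighbors, all of them honest, and (4) becomes $\theta_i^{t+1}=\bar\theta^{t+\frac12}$. Since the initial point is common, $\theta_i^t=\bar\theta^t$ for all $i$ and $t$. Averaging (3) gives (7) with $e^t=0$, and Lemma 1 yields $\mathrm{Err}_T\le S_T$. ∎

## Appendix B: Proof of Lemma 1

For any vectors $x,\xi,e$, put $v=\nabla J(x)$ and $x^+=x+\alpha(v+\xi+e)$. Smoothness and $2\alpha L\le1$ give

$$\begin{aligned}\frac2\alpha\big[J(x^+)-J(x)\big]&\ge2\langle v,v+e+\xi\rangle-\alpha L\|v+e+\xi\|^2\\&\ge2\langle v,v+e+\xi\rangle-\|v+e\|^2-2\alpha L\|\xi\|^2\\&=\|v\|^2-\|e\|^2+2\langle v,\xi\rangle-2\alpha L\|\xi\|^2.\end{aligned} \tag{14}$$

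Given the past, the noises $\xi_i^t$ are independent and centered. Hence $\mathbb E\langle\nabla J(\bar\theta^t),\bar\xi^t\rangle=0$ and $\mathbb E\|\bar\xi^t\|^2\le\zeta^2/n$.

Apply (14) to the steps (7) for $t=0,\dots,T-1$, and once more with $x=\bar\theta^T$ and $\xi=e=0$. The left-hand sides telescope to at most $\frac2\alpha[J^*-J(\theta^0)]$. Taking expectations gives

$$\sum_{t=0}^T\mathbb E\|\nabla J(\bar\theta^t)\|^2\le\frac2\alpha\big[J^*-J(\theta^0)\big]+\frac{2\alpha LT\zeta^2}n+\sum_{t=0}^{T-1}\mathbb E\|e^t\|^2.$$

Drop the term $t=0$ on the left and divide by $T$. ∎

## Appendix C: Proof of Proposition 1

Let $\Psi:=\nabla\log p_i(\tau|\theta)=\sum_{k=0}^{H-1}\nabla\log\pi_\theta(a^k|s^k)$. Then $\|\Psi\|\le HG$, $\|\nabla\Psi\|\le HM$, and $|R|\le r_{\max}/(1-\gamma)$.

We may differentiate (1) under the integral sign, since $p_i(\tau|\theta')\le \exp(HG)\,p_i(\tau|\theta)$ whenever $\|\theta'-\theta\|\le1$. This gives

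$$\nabla J_i=\mathbb E[R\Psi],\qquad\nabla^2J_i=\mathbb E\big[R(\Psi\Psi^\top+\nabla\Psi)\big].$$

Therefore $\|\nabla J_i\|\le C_g$ and $\|\nabla^2J_i\|\le L$.

The same differentiation, applied to the trajectory truncated after $r^h$, shows that the $h$-th summand of (2) has mean $\nabla\mathbb E[\gamma^hr^h-b_i^h]=\nabla\mathbb E[\gamma^hr^h]$. Summing over $h$ proves unbiasedness. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

For random vectors $(u_i)_{i\in\mathcal H}$, write $\|u_i\|_*:=\big(\frac1n\sum_i\mathbb E\|u_i\|^2\big)^{1/2}$. Set $\sigma^2:=\zeta^2+\delta^2$, $\bar\theta^{-\frac12}:=\theta^0$, and $d_t:=\|\theta_i^t-\bar\theta^{t-\frac12}\|_*$. Then $d_0=0$ and

$$d_t^2=\|\theta_i^t-\bar\theta^t\|_*^2+\mathbb E\big\|\bar\theta^t-\bar\theta^{t-\frac12}\big\|^2. \tag{15}$$

With $z=\bar\theta^t+\alpha\nabla J(\bar\theta^t)$, we have

$$\theta_i^{t+\frac12}-z=(\theta_i^t-\bar\theta^t)+\alpha\big[\nabla J_i(\theta_i^t)-\nabla J_i(\bar\theta^t)\big]+\alpha\big[\nabla J_i(\bar\theta^t)-\nabla J(\bar\theta^t)+\xi_i^t\big]. \tag{16}$$

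The last bracket has $\|\cdot\|_*$-norm at most $\sigma$, because $\xi_i^t$ is centered given the past. Lemma 2, (15), $\alpha L\le1/3$ and $\sqrt\kappa\le1/2$ now give

$$d_{t+1}\le\sqrt\kappa\,\big(\tfrac43d_t+\alpha\sigma\big)\le\tfrac23d_t+\alpha\sigma\sqrt\kappa.$$

By induction, $d_t\le3\alpha\sigma\sqrt\kappa$. From (3) and (7),

$$e^t=\frac1n\sum_{i\in\mathcal H}\big[\nabla J_i(\theta_i^t)-\nabla J_i(\bar\theta^t)\big]+\frac1\alpha\big(\bar\theta^{t+1}-\bar\theta^{t+\frac12}\big).$$

Using (15) again, $(\mathbb E\|e^t\|^2)^{1/2}\le Ld_t+d_{t+1}/\alpha\le4\sigma\sqrt\kappa$. Lemma 1 then proves Theorem 2. ∎

For Corollary 1, the case $\kappa=0$ is settled in Appendix A for every $\mu$. If $\kappa>0$ and $\mu\ge1/(3n)$, then (13) shows that the last term of (10) is at least $32\kappa C_g^2$. When $\kappa>1/4$, this is at least $C_g^2\ge\mathrm{Err}_T$.

When $\kappa\le1/4$, the last bracket in (16) has squared norm at most $2C_g^2$, since each of its two variances is bounded by the corresponding second moment. The preceding argument with $\sigma^2=2C_g^2$ gives $\mathrm{Err}_T\le S_T+32\kappa C_g^2$. ∎

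## Appendix E: Proof of Lemma 2

Fix a coordinate $d$, and write $x_j:=\theta_{j,d}^{t+\frac12}$ for $j\in\mathcal H$. The $k$-th largest value retained by agent $i$ is the $(q_i+k)$-th largest value it received. At most $q_i$ senders are Byzantine, so this value is at most the $k$-th largest value sent by an honest neighbor.

Summing over $k=1,\dots,m_i-1$ and adding $x_i$ shows that $\theta_{i,d}^{t+1}$ is at most the mean $\bar x_U$ over some set $U\subseteq\mathcal H$ of size $m_i$. By symmetry, it is at least the mean over another such set. For any such $U$,

$$\bar x_U-\bar x=\sum_{j\in\mathcal H}\Big(\frac{\mathbf 1_{\{j\in U\}}}{m_i}-\frac1n\Big)(x_j-z_d),$$

because the coefficients sum to zero. Their squares sum to $1/m_i-1/n\le\kappa/n$. The Cauchy–Schwarz inequality, applied to both sets, gives

$$\big(\theta_{i,d}^{t+1}-\bar x\big)^2\le\frac\kappa n\sum_{j\in\mathcal H}(x_j-z_d)^2.$$

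Summing over $d$ proves (11). ∎
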